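\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{pro}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\DeclareMathOperator{\Res}{Res}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\I}{\mathrm{I}}
\newcommand{\II}{\mathrm{II}}

\begin{document}

\title{Two-Sided Moment Matching by Definite Second-Order Models of Nearly Least Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The two-sided theorem of Cheng and Ionescu gives a second-order model of dimension $\nu$ that matches $\nu$ right and $\nu$ left moments, with no guarantee of stability. We show that, for $p$ inputs, $q$ outputs and generic data, a model of the same dimension can match $(2-\frac{2}{p+q})\nu-O(p)$ tangential moments on each side. Its mass, damping and stiffness matrices are symmetric positive definite, and all $2\nu$ of its poles can be prescribed. The coefficient $2-\frac{2}{p+q}$ is optimal, for every choice of interpolation points, even among stable models with $2\nu$ states and no second-order structure. The same coefficient is attained with position outputs alone. We also treat arbitrary data without rank conditions, and apply the results to derivative matching and pole-zero placement for multiple-input multiple-output (MIMO) systems.
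\end{abstract}

\section{Introduction}

A vibrating structure with $p$ inputs and $q$ outputs is modeled by
\begin{equation}\label{sys}
\bm\Sigma:\quad M\ddot x+D\dot x+Kx=Bu,\quad y=C_1\dot x+C_0x,
\end{equation}
where $M,D,K\in\R^{n\times n}$, $\det M\ne0$, $B\in\R^{n\times p}$ and $C_0,C_1\in\R^{q\times n}$. We write
\[
W(s)=(C_1s+C_0)(Ms^2+Ds+K)^{-1}B
\]
and let $\Omega$ be the set of roots of $\det(Ms^2+Ds+K)$. Moment matching replaces \eqref{sys} by a model of the same form and of smaller dimension $\nu$ that interpolates $W$. Such a model should be stable. To be read as a mechanical system, it should also have symmetric positive definite coefficients. We ask how many moments it can then match.

Tangential interpolation by second-order projection is studied in \cite{CGVV}. Building on \cite{Astolfi,Ionescu}, Cheng and Ionescu \cite{CI} describe the moments by second-order Sylvester equations. Their two-sided theorem matches $\nu$ right and $\nu$ left moments by an oblique projection, which may destroy stability. If $M,D,K$ are positive definite, a Galerkin projection onto both interpolation subspaces preserves this property, but in general it doubles the dimension.

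More moments can be matched by using the free parameters of a structured realization \cite{SUBG}, or by converting a first-order model with $2\nu$ states to second-order form \cite{SL}. These constructions do not ensure stability or definiteness. In the Loewner framework, second-order structure \cite{SCM} and stability \cite{SM} are imposed by adding states to the interpolant. Pole and zero constraints for first-order and descriptor models appear in \cite{IIN,MJSI}, and scalar stable interpolation goes back to \cite{AA89}. We are not aware of an earlier determination of the number of MIMO moments that a stable, or a definite, second-order model can match.

We determine this number for generic data, up to a term independent of $\nu$. For $a$ right and $b$ left tangential moments, the least dimension that suffices generically is
\begin{equation}\label{count}
\frac{aq+bp}{2(p+q-1)}+O(p),
\end{equation}
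with an absolute implied constant. The formula is the same whether one asks only for stability, or for definite coefficients together with prescribed poles.

\paragraph*{Contributions w.r.t.\ \cite{CI}}
For $a=b$, \eqref{count} raises the number of moments per side from $\nu$ to $(2-\frac2{p+q})\nu-O(p)$ and adds definiteness (Theorem~\ref{thm:main}). The coefficient exceeds one unless $p=q=1$, where stability rules out any gain. For arbitrary data, dimension $(a+b)/2+O(p)$ suffices with no rank condition (Theorem~\ref{thm:all}). Derivative matching and pole-zero placement for MIMO systems are left open in \cite[Sec.~V-C]{CI}. Corollaries~\ref{cor:zero} and~\ref{cor:der} give existence results for both, and the second also gives the least dimension up to $O(p)$.

The proofs adapt several known ideas. The residue form of the interpolation conditions, and the link between interpolation and realization, are classical \cite{BGR,AA90,ABKW}. The factor $p+q-1$ is familiar from pole placement by dynamic output feedback \cite{RW}. Our Lemma~\ref{lem:real} is a counterpart of that theory for partial realization. It uses the device of linearizing at a degenerate solution, due to Wang \cite{Wang}; see also \cite{LK,RSW}. The lower bound combines the scaling argument of Byrnes and Anderson \cite{BA} with a compactification like that of \cite{Ros}. Symmetric quadratic polynomials are recovered from neutral subspaces of an indefinite form, as in \cite{GLR,DRV}. No theorem on output feedback is needed below.

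Section~\ref{sec:prel} fixes the setting. Section~\ref{sec:mom} turns moments into Markov parameters and constructs definite models. Section~\ref{sec:two} contains the main results, Section~\ref{sec:ex} compares dimensions in an example, and Section~\ref{sec:con} concludes. The longer proofs are collected in the Appendices.

\paragraph*{Notation}
$\mathbb C^-$ is the open left half-plane, $\sigma(\cdot)$ is the spectrum, $\oplus$ is the block diagonal sum, and $\mathbf e_i$ is a unit vector. A subset of $\mathbb C$ is \emph{symmetric} if it is closed under conjugation. $\Res_\Lambda$ is the sum of the residues at the points of $\Lambda$. A subset of a real vector space is \emph{generic} if its complement lies in a proper algebraic subset. A solution of a system of smooth equations is \emph{regular} if the Jacobian has full row rank there.

\section{Preliminaries}\label{sec:prel}

\subsection{Tangential Moments}

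Fix $S\in\R^{a\times a}$, $L\in\R^{p\times a}$, $Q\in\R^{b\times b}$ and $R\in\R^{b\times q}$, with $a+b\ge1$, $(L,S)$ observable and $(Q,R)$ controllable. Put $\Lambda=\sigma(S)\cup\sigma(Q)$ and assume $\Lambda\cap\Omega=\emptyset$. Repeated eigenvalues, Jordan blocks and common eigenvalues of $S$ and $Q$ are all allowed.

\begin{defn}
The moments of a real rational $q\times p$ matrix $\Phi$, analytic on $\Lambda$, are
\begin{align*}
\eta_{\rm r}(\Phi)&=\Res_\Lambda\Phi(s)L(sI-S)^{-1},\\
\eta_{\rm l}(\Phi)&=\Res_\Lambda(sI-Q)^{-1}R\Phi(s),\\
\eta_{\rm c}(\Phi)&=\Res_\Lambda(sI-Q)^{-1}R\Phi(s)L(sI-S)^{-1}.
\end{align*}
\end{defn}

The first two are the moments of \cite{CI}. Indeed, with $P(s)=Ms^2+Ds+K$, the matrices
\begin{align*}
\Pi&=\Res_\Lambda P^{-1}BL(sI-S)^{-1},\\
\Upsilon&=\Res_\Lambda(sI-Q)^{-1}R(C_1s+C_0)P^{-1}
\end{align*}
solve the second-order Sylvester equations
\begin{align*}
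M\Pi S^2+D\Pi S+K\Pi&=BL,\\
Q^2\Upsilon M+Q\Upsilon D+\Upsilon K&=RC_0+QRC_1,
\end{align*}
and $\eta_{\rm r}(W)=C_0\Pi+C_1\Pi S$, $\eta_{\rm l}(W)=\Upsilon B$. Since $Q\eta_{\rm c}-\eta_{\rm c}S=\eta_{\rm l}L-R\eta_{\rm r}$, the third moment is redundant when $\sigma(S)\cap\sigma(Q)=\emptyset$. At common eigenvalues it carries the bitangential derivatives.

A \emph{model of dimension} $\nu$ is a real system
\begin{equation}\label{model}
F_2\ddot\xi+F_1\dot\xi+F_0\xi=Gu,\quad \psi=H_1\dot\xi+H_0\xi,
\end{equation}
with $\xi\in\R^\nu$ and $\det F_2\neq0$. Write $F(s)=F_2s^2+F_1s+F_0$ and $\widehat W=(H_1s+H_0)F^{-1}G$. The poles of the model are the roots of $\det F$, and $\widehat\Omega$ is their set. The model \emph{matches} $\bm\Sigma$ if $\widehat\Omega\cap\Lambda=\emptyset$ and $\widehat W$ has the same three moments as $W$. It is \emph{definite} if $F_2,F_1,F_0$ are symmetric positive definite, and \emph{minimal} if $\widehat W$ has McMillan degree $2\nu$. An \emph{admissible pole set} is a symmetric set of $2\nu$ distinct points of $\mathbb C^-\setminus\Lambda$.

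The following is the existence statement that we improve. It is not used in the proofs.

\begin{pro}[{\cite[Thm.~2 and Sec.~V-B]{CI}}]\label{pro:CI}
Let $a=b=\nu$ and let $\Upsilon\Pi$ be nonsingular. Suppose that $F(s)=\Upsilon P(s)\Pi$ is nonsingular on $\Lambda$. Then \eqref{model}, with $G=\Upsilon B$ and $H_j=C_j\Pi$, has the same right and left moments as $\bm\Sigma$.
\end{pro}

\subsection{Polynomial Matrices and Generic Sets}\label{sec:facts}

Let $\alpha_1,\dots,\alpha_p$ be the observability indices of $(L,S)$, and $\beta_1,\dots,\beta_q$ the controllability indices of $(Q,R)$, zeros included. Their sums are $a$ and $b$. By the theory of coprime fractions \cite[Ch.~6]{Kailath}, there are real polynomial matrices
\begin{equation}\label{delta}
\Delta_S=\diag(s^{\alpha_j})U_S(s),\quad \Delta_Q=U_Q(s)\diag(s^{\beta_i}),
\end{equation}
where $U_S,U_Q$ and their inverses are proper, with the following properties. Their determinants are nonzero constant multiples of $\det(sI-S)$ and $\det(sI-Q)$, and
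\begin{equation}\label{modules}
\begin{aligned}
\Delta_S^{-1}\R[s]^p&=L(sI-S)^{-1}\R^a+\R[s]^p,\\
\R[s]^{1\times q}\Delta_Q^{-1}&=\R^{1\times b}(sI-Q)^{-1}R+\R[s]^{1\times q}.
\end{aligned}
\end{equation}
Throughout, $\varrho=p+q-1$ and
\[
N_+=\max_j\alpha_j+\max_i\beta_i,\quad N_-=\min_j\alpha_j+\min_i\beta_i.
\]

The indices are \emph{balanced} if the $\alpha_j$ differ by at most one, and so do the $\beta_i$. For fixed $S,Q$ this holds for generic $L,R$. Indeed, it is a maximal-rank condition, so one example is enough. By Rosenbrock's control structure theorem \cite[Ch.~7]{Kailath}, output injection can give a balanced observable pair any list of at most $p$ invariant factors of total degree $a$, and it does not alter the indices. The argument for $(Q,R)$ is dual.

We also use three standard facts.
\begin{enumerate}
\item[(F1)] A finitely generated $\R[s]$-module of polynomial vectors has a \emph{reduced} basis $v_i$, meaning that $\deg\sum c_iv_i=\max(\deg c_i+\deg v_i)$ for all polynomials $c_i$. The same holds for vectors of Laurent polynomials, with $\deg$ the largest exponent. A reduced basis of all polynomial vectors in a subspace over $\R(s)$ is called a minimal basis. Minimal bases of a subspace and of its annihilator have the same sum of degrees \cite{Forney}.
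\item[(F2)] A semialgebraic set of less than full dimension has generic complement. This applies to the critical values of a polynomial map. If all nonempty fibers of a semialgebraic map have dimension at least $k$, then the dimension of the image is at most that of the domain minus $k$ \cite{BCR}.
\item[(F3)] By the implicit function theorem, a regular solution persists, as a nearby regular solution, under a small smooth perturbation of the equations.
\end{enumerate}

\section{Moments and Definite Second-Order Models}\label{sec:mom}

\subsection{Moments as Markov Parameters}

For $\Phi$ analytic on $\Lambda$, define
\[
\Phi^\sharp=\Delta_Q^{-1}\Phi\Delta_S^{-1},\quad
\tau_{ijk}(\Phi)=-\Res_\Lambda s^{k-1}\Phi^\sharp_{ij}(s).
\]
The \emph{moment vector} $\tau(\Phi)\in\R^{aq+bp}$ consists of the numbers $\tau_{ijk}(\Phi)$ with $1\le k\le\alpha_j+\beta_i$.

\begin{lem}\label{lem:markov}
\begin{enumerate}
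\item The following are equivalent: the three moments of $\Phi$ vanish; $\Phi^\sharp$ is analytic on $\Lambda$; $\tau(\Phi)=0$.
\item Let $\cA\in\R^{d\times d}$ with $\sigma(\cA)\cap\Lambda=\emptyset$. There are linear bijections $\cB\mapsto\cB^\sharp$ of $\R^{d\times p}$ and $\cC\mapsto\cC^\sharp$ of $\R^{q\times d}$ such that $\Phi=\cC(sI-\cA)^{-1}\cB$ satisfies
\begin{equation}\label{markov}
(\cC^\sharp\cA^{k-1}\cB^\sharp)_{ij}=\tau_{ijk}(\Phi),\quad 1\le k\le\alpha_j+\beta_i.
\end{equation}
For $k=\alpha_j+\beta_i+1$, the left side minus the right side equals $\big(U_Q(\infty)^{-1}\cC\cB\,U_S(\infty)^{-1}\big)_{ij}$.
\end{enumerate}
\end{lem}

Appendix~\ref{app:markov} proves the lemma. Thus a model with $\widehat\Omega\cap\Lambda=\emptyset$ matches $\bm\Sigma$ exactly when $\tau(\widehat W)=\tau(W)$, and this is a partial realization problem. The next lemma solves that problem over the reals with the state matrix fixed in advance.

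\begin{lem}\label{lem:real}
For each $N\ge1$ there is a generic set of sequences $T=(T_1,\dots,T_N)$ in $\R^{q\times p}$ with the following property. If $d\ge pqN/\varrho+\min(p,q)$ and $\cA\in\R^{d\times d}$ has distinct eigenvalues, then the equations
\begin{equation}\label{partial}
\cC\cA^{k-1}\cB=T_k,\quad k=1,\dots,N,
\end{equation}
have a real regular solution $(\cB,\cC)$ for which $(\cA,\cB,\cC)$ is minimal.
\end{lem}

The proof is in Appendix~\ref{app:real}.

\subsection{Definite Reduced-Order Models}

Let $\cP$ be an admissible pole set. Group its points into the roots of $\nu$ real quadratics $s^2+c_ls+k_l$. Then $c_l,k_l>0$. Put
\begin{equation}\label{blocks}
\begin{gathered}
\cA=\bigoplus_{l=1}^\nu\begin{bmatrix}0&1\\-k_l&-c_l\end{bmatrix},\quad
J=\bigoplus_{l=1}^\nu\begin{bmatrix}c_l&1\\1&0\end{bmatrix},\\
V_0=\bigoplus_{l=1}^\nu\begin{bmatrix}0\\1\end{bmatrix}.
\end{gathered}
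\end{equation}
The pair $(\cA,V_0)$ describes $\nu$ uncoupled damped oscillators. We now couple them without moving their poles.

\begin{lem}\label{lem:def}
Let $X$ be a sufficiently small real matrix with $JX$ skew-symmetric, and put $V=e^XV_0$. Then there are symmetric positive definite $F_2,F_1,F_0$ such that $\det F$ has root set $\cP$ and
\begin{equation}\label{Finv}
F(s)^{-1}=V^\top J(sI-\cA)^{-1}V.
\end{equation}
Moreover, for every $\cC$ there are $H_0,H_1$ with $\cC(sI-\cA)^{-1}V=(H_1s+H_0)F(s)^{-1}$.
\end{lem}

\begin{proof}
Since $(e^X)^\top Je^X=J$, we have $V^\top JV=V_0^\top JV_0=0$. Set
\begin{gather*}
\mathcal T=\begin{bmatrix}V^\top J\\V^\top J\cA\end{bmatrix},\quad F_2=(V^\top J\cA V)^{-1},\\
[F_0\ \ F_1]=-F_2V^\top J\cA^2\mathcal T^{-1}.
\end{gather*}
At $X=0$, $\mathcal T$ is a permutation matrix and $(F_2,F_1,F_0)=(I,\diag(c_l),\diag(k_l))$. So these matrices are well defined and continuous for small $X$. By construction,
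\[
\mathcal T\cA\mathcal T^{-1}=\begin{bmatrix}0&I\\-F_2^{-1}F_0&-F_2^{-1}F_1\end{bmatrix},\quad
\mathcal TV=\begin{bmatrix}0\\F_2^{-1}\end{bmatrix}.
\]
Hence $\det F$ has root set $\cP$, and $\mathcal T(sI-\cA)^{-1}V=\left[\begin{smallmatrix}I\\sI\end{smallmatrix}\right]F(s)^{-1}$. This gives \eqref{Finv}, and the last claim with $[H_0\ H_1]=\cC\mathcal T^{-1}$. Both $J$ and $J\cA=\bigoplus\diag(-k_l,1)$ are symmetric. Therefore \eqref{Finv} is symmetric, and so is each $F_i$. Positive definiteness follows by continuity.
\end{proof}

\begin{pro}\label{pro:couple}
Split an admissible pole set $\cP$ into symmetric sets $\cP_\I$ and $\cP_\II$ with $2p$ and $2\nu-2p$ points. Let $\cA_\II$ be a real matrix of size $2\nu-2p$ with spectrum $\cP_\II$, and let $\tau\in\R^{aq+bp}$. If
\begin{equation}\label{regular}
\tau\big(\cC(sI-\cA_\II)^{-1}\cB\big)=\tau
\end{equation}
has a regular solution $(\cB,\cC)$, then some definite model of dimension $\nu$ has $\widehat\Omega=\cP$ and $\tau(\widehat W)=\tau$. If $(\cA_\II,\cB,\cC)$ is minimal, the model can be chosen minimal.
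\end{pro}

In the proof, given in Appendix~\ref{app:couple}, the inputs act on $p$ of the oscillators and reach the others through a weak coupling.

\section{Two-Sided Moment Matching}\label{sec:two}

We can now state the main result.

\begin{thm}\label{thm:main}
Fix $(L,S)$ and $(Q,R)$ as in Section~\ref{sec:prel}.
\begin{enumerate}
\item There is a generic set $\mathcal G\subseteq\R^{aq+bp}$ with the following property. If $\tau(W)\in\mathcal G$ and
\begin{equation}\label{upper}
\nu\ge\frac{pqN_+}{2(p+q-1)}+\frac{3p}2,
\end{equation}
then for every admissible pole set $\cP$ there is a minimal definite model of dimension $\nu$ that matches $\bm\Sigma$ and has $\widehat\Omega=\cP$.
\item Let $\nu\ge pqN_+/(2\varrho)+2p+q$ and fix an admissible pole set $\cP$. For $\tau(W)$ in a generic set, there is a definite model of dimension $\nu$ that matches $\bm\Sigma$ and has $\widehat\Omega=\cP$ and $H_1=0$.
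\item There is a nonempty open set $\mathcal U\subseteq\R^{aq+bp}$ such that every strictly proper real rational $\Phi$ with poles in $\mathbb C^-\setminus\Lambda$ and $\tau(\Phi)\in\mathcal U$ has McMillan degree at least $pqN_-/\varrho$. Hence, if $\tau(W)\in\mathcal U$, every asymptotically stable model that matches $\bm\Sigma$ has
\begin{equation}\label{lower}
\nu\ge\frac{pqN_-}{2(p+q-1)}.
\end{equation}
\end{enumerate}
\end{thm}

Statements 1 and 2 are proved in Appendix~\ref{app:upper}, and statement 3 in Appendix~\ref{app:lower}.

\begin{cor}\label{cor:count}
Let the indices be balanced, and put $\nu_0=(aq+bp)/(2\varrho)$. Then \eqref{upper} holds whenever $\nu\ge\nu_0+5p/2$, and \eqref{lower} implies $\nu>\nu_0-p$. In particular, let $a=b$. For generic moments, a definite matching model with any admissible pole set exists if
\[
a\le\Big(2-\frac2{p+q}\Big)\nu-5p.
\]
On a nonempty open set of moments, no asymptotically stable matching model exists if
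\[
a\ge\Big(2-\frac2{p+q}\Big)\nu+2p.
\]
\end{cor}

\begin{proof}
Both $N_+$ and $N_-$ differ from $a/p+b/q$ by less than $2$, and $pq/\varrho\le p$. For $a=b$ we have $a=(2-\frac2{p+q})\nu_0$, and this coefficient is less than $2$.
\end{proof}

\subsection{Arbitrary Moments and Pole-Zero Placement}

The next theorem makes no assumption on the moments.

\begin{thm}\label{thm:all}
\begin{enumerate}
\item Let $\nu\ge\lceil a/2\rceil+\lceil b/2\rceil+p$. For every $\tau\in\R^{aq+bp}$ and every admissible pole set $\cP$, some definite model of dimension $\nu$ has $\tau(\widehat W)=\tau$ and $\widehat\Omega=\cP$. If $p=1$, the same holds for every $\nu\ge N_+/2$.
\item If $p=q$, there is a moment vector that no model of dimension $\nu<(a+b)/2$ attains.
\end{enumerate}
\end{thm}

The proof is in Appendix~\ref{app:all}. Statement 2 shows that genericity cannot be dropped from Theorem~\ref{thm:main}. For $p=q=1$ and $a=b=\nu$, statement 1 is elementary. It removes both nonsingularity hypotheses of Proposition~\ref{pro:CI} and leaves all poles free. By \eqref{lower}, one further moment cannot be guaranteed in that case.

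\begin{rem}
For $n\ge\lceil a/2\rceil+\lceil b/2\rceil+p$, Theorem~\ref{thm:all} shows that the rational map $\bm\Sigma\mapsto\tau(W)$ is onto, already on definite systems. So $\tau(W)\in\mathcal G$ for almost every system of dimension $n$, and for almost every definite one. Likewise, \eqref{lower} applies to a nonempty open set of definite systems.
\end{rem}

In \cite[Sec.~IV-A]{CI}, a scalar model matching $\nu$ moments receives at most $\nu$ prescribed poles and zeros in total. We can prescribe all $2\nu$ poles, together with transmission zeros and their directions.

\begin{cor}\label{cor:zero}
Let $\nu\ge(a+b+m)/2+3p/2+1$, and let $\cP$ be an admissible pole set. Let $z_1,\dots,z_m$ be distinct points outside $\Lambda\cup\cP$, with nonzero directions $\ell_l\in\mathbb C^{\min(p,q)}$, such that the set of pairs $(z_l,\ell_l)$ is closed under conjugation. Then every $\bm\Sigma$ is matched by a definite model of dimension $\nu$ such that $\widehat\Omega=\cP$, $\widehat W$ has normal rank $\min(p,q)$, and
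\[
\widehat W(z_l)\ell_l=0\ \text{ if }p\le q,\qquad \ell_l^\top\widehat W(z_l)=0\ \text{ if }p>q.
\]
In particular, each $z_l$ is a transmission zero.
\end{cor}

\begin{proof}
Let $p\le q$, and choose a real $s_0\notin\Lambda\cup\cP\cup\{z_l\}$. Append to $(L,S)$ a real form of the pair $([\ell_1\cdots\ell_m],\diag(z_l))$, and the pair $(I_p,s_0I_p)$. The three spectra are disjoint, so the result is observable, of order $a+m+p$. By Hermite interpolation, some real polynomial matrix $\Phi$ agrees with $W$ to order $a+b$ on $\Lambda$, vanishes at each $z_l$, and has rank $p$ at $s_0$. Apply Theorem~\ref{thm:all} to the moment vector of $\Phi$ for the enlarged data. The equality $\widehat W(s_0)=\Phi(s_0)$ gives the normal rank. For $p>q$, enlarge $(Q,R)$ by $m+q$ states in the same way.
\end{proof}

\subsection{Moment Matching of Derivatives}

For full matrix derivatives, the leading terms in \eqref{upper} and \eqref{lower} coincide.

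\begin{cor}\label{cor:der}
Let $g(s)=\prod_l(s-s_l)^{n_l}$ be a real polynomial of degree $N$, with the $s_l$ distinct and outside $\Omega$. Consider the conditions
\[
\widehat W^{(k)}(s_l)=W^{(k)}(s_l),\quad 0\le k<n_l.
\]
For generic values, they are met by a definite model with any admissible pole set as soon as $\nu\ge pqN/(2\varrho)+3p/2$. For a nonempty open set of values, no asymptotically stable model with $\nu<pqN/(2\varrho)$ meets them.
\end{cor}

\begin{proof}
Take $b=0$, $S=S_0\otimes I_p$ and $L=L_0\otimes I_p$, where $(L_0,S_0)$ is an observable single-output pair with characteristic polynomial $g$. Then $\Delta_S=gI_p$, $\Delta_Q=I_q$ and $N_+=N_-=N$. By Lemma~\ref{lem:markov}, matching means that $(\widehat W-W)/g$ is analytic at each $s_l$. Now use Theorem~\ref{thm:main}.
\end{proof}

One-sided derivative data, such as $W'(s_l)\ell_l$, correspond to Jordan blocks of $S$ or $Q$. They are covered directly by Theorems~\ref{thm:main} and~\ref{thm:all}.

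\section{Example}\label{sec:ex}

Let $p=q$, and suppose that the full matrices $W$ and $W'$ are to be matched at $15$ conjugate pairs of points on the imaginary axis. Use all $30$ points and all $p$ directions on both sides. Then $a=b=30p$ and $N_+=N_-=60$. Table~\ref{tab} evaluates the dimension formulas; no simulation is involved. The entry in the third row for $p=1$ comes from Theorem~\ref{thm:all}, and the others in that row from \eqref{upper}.

\begin{table}[h]
\centering
\caption{Dimension $\nu$ for matching $W$ and $W'$ at 30 points.}
\label{tab}
\begin{tabular}{lcccc}
\toprule
$p=q$&1&2&3&8\\
\midrule
Galerkin projection on $[\Pi\ \Upsilon^\top]$&60&120&180&480\\
Two-sided projection \cite{CI}, possibly unstable&30&60&90&240\\
This paper, definite with prescribed poles&30&43&59&140\\
Lower bound \eqref{lower} for stable models&30&40&54&128\\
\bottomrule
\end{tabular}
\end{table}

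\section{Conclusion}\label{sec:con}

For generic data, a stable second-order model of dimension $\nu$ can be guaranteed to match $(2-\frac2{p+q})\nu+O(p)$ moments on each side, and no more. Definite coefficients, prescribed poles and position outputs affect only a term independent of $\nu$.

These are results on existence and dimension. The construction uses small parameters and may be ill conditioned, and it gives no error bound away from the interpolation points. It does not enforce collocation, so passivity is not claimed. The exact additive constant, and the least dimension for strongly unbalanced indices, remain open.

\appendices

\section{Proof of Lemma~\ref{lem:markov}}\label{app:markov}

1) The matrix $\Phi^\sharp$ is analytic on $\Lambda$ if and only if $\Res_\Lambda x\Phi^\sharp y=0$ for all polynomial rows $x$ and columns $y$. By \eqref{modules}, $x\Delta_Q^{-1}$ and $\Delta_S^{-1}y$ range over all expressions
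\[
\zeta(sI-Q)^{-1}R+\sum_kx_ks^k,\qquad L(sI-S)^{-1}\xi+\sum_ky_ks^k.
\]
The residue then equals
\[
\zeta\eta_{\rm c}\xi+\sum_kx_k\eta_{\rm r}S^k\xi+\sum_k\zeta Q^k\eta_{\rm l}y_k.
\]
This proves the first equivalence.

Analyticity of $\Phi^\sharp$ clearly gives $\tau(\Phi)=0$. Conversely, let $Z$ be the sum of the principal parts of $\Phi^\sharp$ on $\Lambda$. At infinity, $Z_{ij}=-\sum_{k\ge1}\tau_{ijk}s^{-k}$. If $\tau(\Phi)=0$, then $\Delta_QZ\Delta_S$ is strictly proper by \eqref{delta}. It has no pole outside $\Lambda$. It has none in $\Lambda$ either, because it equals $\Phi-\Delta_Q(\Phi^\sharp-Z)\Delta_S$. Hence $Z=0$.

2) Let $\chi=\det(sI-\cA)$. Since $\det\Delta_S$ is coprime to $\chi$, the matrix $\Delta_S^{-1}$ is congruent modulo $\chi$ to a real polynomial matrix $\sum_lE_ls^l$. Put $\cB^\sharp=\sum_l\cA^l\cB E_l$. Both $\chi(sI-\cA)^{-1}$ and $(s^lI-\cA^l)(sI-\cA)^{-1}$ are polynomial, so
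\[
(sI-\cA)^{-1}\cB\Delta_S^{-1}-(sI-\cA)^{-1}\cB^\sharp
\]
is analytic on $\sigma(\cA)$. If $\cB^\sharp=0$, then $(sI-\cA)^{-1}\cB$ has no poles, and $\cB=0$. Thus the map is bijective. Define $\cC^\sharp$ dually.

Now $\Phi^\sharp$ has principal part $\cC^\sharp(sI-\cA)^{-1}\cB^\sharp$ on $\sigma(\cA)$, and its other poles lie in $\Lambda$. The sum of all finite residues of $s^{k-1}\Phi^\sharp_{ij}$ is therefore $(\cC^\sharp\cA^{k-1}\cB^\sharp)_{ij}-\tau_{ijk}(\Phi)$. This sum is also the coefficient of $s^{-k}$, at infinity, in
\[
\Phi^\sharp_{ij}=s^{-\alpha_j-\beta_i}(U_Q^{-1}\Phi U_S^{-1})_{ij}.
\]
Since $\Phi=\cC\cB/s+O(s^{-2})$, both formulas follow. \qed

\section{Proof of Lemma~\ref{lem:real}}\label{app:real}

By transposition we may assume $q\le p$. If $q=1$, put $e=0$. Otherwise put
\[
m=\Big\lceil\frac{(p-1)N-1}{\varrho}\Big\rceil,\qquad e=(q-1)m,
\]
so that $0\le m\le N$ and
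\begin{equation}\label{mineq}
(p-1)(N-m)\le qm+1.
\end{equation}
In both cases, the identity $pq=\varrho+(p-1)(q-1)$ gives
\begin{equation}\label{dineq}
N+e+1\le pqN/\varrho+q\le d.
\end{equation}

Split off the first column, $T_k=[t_k\ \ T_k']$. For $f=\sum_{l=0}^ef_ls^l\in\R[s]^q$ and rows $h_1,\dots,h_{N+e}\in\R^{1\times(p-1)}$, define
\[
\Psi_k(f,h)=\sum_{l=0}^ef_lh_{k+l},\quad k=1,\dots,N.
\]

\emph{Step 1: a generic $T'$ equals $\Psi(f,h)$ for some $f$ with no zero in $\mathbb C$.}
For $q=1$ take $f=1$. Let $q\ge2$, and form the block Hankel matrix
\[
\mathcal H(T')=[T'_{l+k}]_{0\le l\le m,\ 1\le k\le N-m}.
\]
Let $X=\sum_{l=0}^mX_ls^l\in\R[s]^{(q-1)\times q}$. Call $X$ \emph{good} if $X_m$ and all $X(s)$, $s\in\mathbb C$, have full row rank. Say that $X$ \emph{annihilates} $T'$ if $[X_0\cdots X_m]\mathcal H(T')=0$.

Suppose that a good $X$ annihilates $T'$. Since $X_m$ has full row rank, $T'$ extends to an infinite sequence with $X(\mathsf z)T'=0$, where $\mathsf z$ is the forward shift. Let $f$ be the vector of signed maximal minors of $X$. Then $\deg f\le e$, $Xf=0$, and $f$ has no zero. Choose a polynomial row $x$ with $xf=1$. The matrix $\left[\begin{smallmatrix}X\\x\end{smallmatrix}\right]$ is unimodular, and its inverse has the form $[Y\ f]$. From $YX+fx=I$ we get $T'=f(\mathsf z)h$ with $h=x(\mathsf z)T'$. This is the required representation.

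It remains to find a good annihilator for generic $T'$. The matrix $X^*$ with rows $s^m\mathbf e_i^\top-\mathbf e_{i+1}^\top$, $i=1,\dots,q-1$, is good. Let $(T^*_k)_{ij}$ be $1$ if $k+(i-1)m=j(N-m)$, and $0$ otherwise. Then $X^*$ annihilates $T^*$. Column $(k,j)$ of $\mathcal H(T^*)$ is supported exactly on the rows $(l,i)$ with
\[
l+(i-1)m=j(N-m)-k.
\]
The right sides are distinct for distinct columns, and by \eqref{mineq} they lie in $\{0,\dots,qm\}$. The left side takes every value in this set. The columns are thus nonzero with disjoint supports, and $\mathcal H(T^*)$ has full column rank.

Whenever $\mathcal H=\mathcal H(T')$ has full column rank, set
\[
[X_0\cdots X_m]=[X_0^*\cdots X_m^*]\big(I-\mathcal H(\mathcal H^\top\mathcal H)^{-1}\mathcal H^\top\big).
\]
(If $m=N$, then $\mathcal H$ is empty and $X=X^*$.) This $X$ annihilates $T'$, depends rationally on $T'$, and equals $X^*$ at $T^*$. Consider the minors of $X$ on its first and on its last $q-1$ columns. The matrix $X$ is good if the first minor has a nonzero coefficient of $s^e$ and the resultant of the two minors, in formal degree $e$, is nonzero. At $T^*$ the minors are $s^e$ and $\pm1$, so both conditions hold there. Hence they hold generically.

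\emph{Step 2: construction of $\cB$ and $\cC$.}
By (F2) we may also exclude the critical values of $\Psi$. The remaining $T$ form a generic set that does not depend on $\cA$. For such $T$, the solution $(f^0,h^0)$ from Step 1 is regular.

Since $\cA$ is similar to a companion matrix, there are a row $w$ and a column $v$ with $w(sI-\cA)^{-1}v=1/\det(sI-\cA)$. The triple $(\cA,v,w)$ is minimal, and $w\cA^kv=0$ for $0\le k\le d-2$. By \eqref{dineq}, there are linear maps $t\mapsto\cC_t$ and $h\mapsto\cB_h$ with
\begin{align*}
\cC_t\cA^{k-1}v&=t_k\quad(k\le N),\\
w\cA^{k-1}\cB_h&=h_k\quad(k\le N+e).
\end{align*}
For $\varepsilon\ne0$ put
\[
\cB=[\varepsilon^{-1}v\ \ \cB_h],\qquad \cC=\sum_{l=0}^ef_lw\cA^l+\varepsilon\cC_t.
\]
As $N+e-1\le d-2$, we obtain for $k\le N$
\begin{equation}\label{triang}
\cC\cA^{k-1}\cB=\big[\,t_k\quad \Psi_k(f,h)+\varepsilon\cC_t\cA^{k-1}\cB_h\,\big].
\end{equation}
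By (F3), for small $\varepsilon$ the second block equals $T'_k$ at a regular solution $(f,h)$ near $(f^0,h^0)$. The Jacobian of \eqref{triang} with respect to $t$ and $(f,h)$ is block triangular with surjective diagonal blocks. By the chain rule, $(\cB,\cC)$ is a regular solution of \eqref{partial}.

The pair $(\cA,\cB)$ is controllable because $(\cA,v)$ is. If $\cA u=\lambda u$ with $u\ne0$, then $\cC u\to f^0(\lambda)wu\ne0$ as $\varepsilon\to0$. So $(\cC,\cA)$ is observable for small $\varepsilon$. \qed

\section{Proof of Proposition~\ref{pro:couple}}\label{app:couple}

We first record an expansion. Separate the first $r$ blocks in \eqref{blocks} from the others, and write $\cA=\cA_\I\oplus\cA_\II$, $J=J_\I\oplus J_\II$ and $V_0=V_\I\oplus V_\II$. For $Y\in\R^{2(\nu-r)\times r}$ let
\[
X_Y=\begin{bmatrix}0&-J_\I^{-1}V_\I Y^\top J_\II\\ YV_\I^\top&0\end{bmatrix}.
\]
Then $JX_Y$ is skew-symmetric. Since $V_\I^\top V_\I=I_r$, the first $r$ columns of $V=e^{\varepsilon X_Y}V_0$ are
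\begin{equation}\label{expand}
\begin{bmatrix}V_\I-\frac{\varepsilon^2}2J_\I^{-1}V_\I Y^\top J_\II Y+O(\varepsilon^4)\\ \varepsilon Y+O(\varepsilon^3)\end{bmatrix}.
\end{equation}
They are analytic in $(\varepsilon,Y)$. For bounded $Y$ and small $\varepsilon$, Lemma~\ref{lem:def} applies to $V$.

Now take $r=p$, with $\sigma(\cA_\I)=\cP_\I$. After a real similarity, the given $\cA_\II$ has the block form above. Fix $\cC_\I$ with $(\cC_\I,\cA_\I)$ observable. For $\varepsilon\ne0$, use Lemma~\ref{lem:def} with $Y=\cB$ and the output matrix $[\varepsilon\cC_\I\ \ \varepsilon^{-1}\cC]$, and put $G=[I_p\ 0]^\top$. This gives a definite model with pole set $\cP$. After the second group of states is rescaled, its transfer matrix has the realization
\[
\Big(\cA,\ \begin{bmatrix}V_\I\\ \cB\end{bmatrix}+O(\varepsilon^2),\ [\varepsilon\cC_\I\ \ \cC]\Big).
\]
Its moment vector extends analytically in $(\varepsilon,\cB,\cC)$ to $\varepsilon=0$, where it is the left side of \eqref{regular}. By (F3), for small $\varepsilon\neq0$ it equals $\tau$ at some $(\cB,\cC)$ near the given solution.

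If the given triple is minimal, then both diagonal subsystems of this realization are minimal for small $\varepsilon\ne0$. Their spectra are disjoint, so the whole realization is minimal. \qed

\section{Proof of Theorem~\ref{thm:main}, Statements 1 and 2}\label{app:upper}

The image of a generic set under a surjective linear map is generic. Indeed, the fibers on which a nonzero polynomial vanishes identically lie over a proper algebraic subset.

1) Take the generic set of Lemma~\ref{lem:real} for $N=N_+$. Let $\mathcal G$ be its image under the projection that keeps the entries $(T_k)_{ij}$ with $k\le\alpha_j+\beta_i$. Given $\cP$, choose $\cA_\II$ as in Proposition~\ref{pro:couple}. By \eqref{upper}, its size is at least $pqN_+/\varrho+p$. For $\tau\in\mathcal G$, Lemma~\ref{lem:real} gives a regular minimal solution $(\cB^\sharp,\cC^\sharp)$ of \eqref{partial} for some $T$ that projects to $\tau$.

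By Lemma~\ref{lem:markov}, the corresponding $(\cB,\cC)$ is a regular solution of \eqref{regular}. It is also minimal: a left eigenvector of $\cA_\II$ that annihilates $\cB$ also annihilates $\cB^\sharp=\sum_l\cA_\II^l\cB E_l$, and dually for $\cC$. Proposition~\ref{pro:couple} now gives the model.

2) Use \eqref{expand} with $r=p+q$ and $Y=[\cB\ \ J_\II^{-1}\cC^\top]$. Put $\Xi=Y^\top J_\II Y$, whose lower left $q\times p$ block is $\cC\cB$. By \eqref{Finv}, the leading $r\times r$ block of $F(s)^{-1}$ is
\begin{multline*}
V_\I^\top J_\I(sI-\cA_\I)^{-1}V_\I+\varepsilon^2Y^\top J_\II(sI-\cA_\II)^{-1}Y\\
-\tfrac{\varepsilon^2}2(\Theta\Xi+\Xi\Theta)+O(\varepsilon^4),
\end{multline*}
where $\Theta(s)=V_\I^\top J_\I(sI-\cA_\I)^{-1}J_\I^{-1}V_\I$. The first term and $\Theta$ are diagonal. Write $\Theta=\Theta_1\oplus\Theta_2$ with blocks of sizes $p$ and $q$, and take
\[
G=\varepsilon^{-1}[I_p\ 0\ 0]^\top,\quad H_0=\varepsilon^{-1}[0\ I_q\ 0],\quad H_1=0.
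\]
The matrix $\widehat W$ has the fixed denominator $\det(sI-\cA)$, and its numerator extends analytically to $\varepsilon=0$. There, with $\Phi=\cC(sI-\cA_\II)^{-1}\cB$,
\begin{equation}\label{limit}
\tau(\widehat W)=\tau(\Phi)-\tfrac12\tau(\Theta_2\cC\cB+\cC\cB\Theta_1).
\end{equation}

The right side is a surjective linear function of the pair $(\tau(\Phi),\cC\cB)$. By Lemma~\ref{lem:markov}(1), the numbers $\tau_{ijk}(\Phi)$ with $k=\alpha_j+\beta_i+1$ vanish when $\tau(\Phi)$ does, so they are linear functions of $\tau(\Phi)$. By Lemma~\ref{lem:markov}(2), the pair $(\tau(\Phi),\cC\cB)$ is therefore a surjective linear function of the matrices $\cC^\sharp\cA_\II^{k-1}\cB^\sharp$, $k\le N_++1$. The size of $\cA_\II$ satisfies
\[
2(\nu-p-q)\ge\frac{pqN_+}\varrho+2p\ge\frac{pq(N_++1)}\varrho+p.
\]
By Lemma~\ref{lem:real} with $N=N_++1$, \eqref{limit} takes every value in a generic set at a regular point. Applying (F3) gives the required model for small $\varepsilon\ne0$. \qed

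\section{Proof of Theorem~\ref{thm:main}, Statement 3}\label{app:lower}

Let $N=N_-$, which we may assume positive, and let $d$ be the largest integer with $d\varrho<pqN$. Let $\mathcal N\subseteq(\R^{q\times p})^N$ consist of all limits $T=\lim_{t\to\infty}T^{(t)}$, where $T^{(t)}$ lists the first $N$ Markov parameters of a triple $(\cA_t,\cB_t,\cC_t)$ of order at most $d$ and the spectral radius of $\cA_t$ tends to zero. Steps 1--3 place $\mathcal N$ in a finite union of semialgebraic sets of dimension less than $pqN$. Step 4 deduces the statement.

\emph{Step 1: a limit space.}
Let $T\in\mathcal N$, and write $T(s)=\sum_{k=1}^NT_ks^{-k}$. Pad the triples with zeros to order $d$. Put $Z_t=\cC_t(sI-\cA_t)^{-1}\cB_t$ and $\chi_t=\det(sI-\cA_t)$, so that $\chi_t\to s^d$. Fix $\mu=d+N+1$.

Let $\cL_t$ be the real space of pairs $(x,y)$ of polynomial rows with $\deg x\le\mu$ and $y=xZ_t$. Here $\deg y<\mu$. The $d$ linear conditions $\sum_lx_l\cC_t\cA_t^l=0$ make $xZ_t$ polynomial, so $\dim\cL_t\ge q(\mu+1)-d$. Along a subsequence, $\cL_t$ has constant dimension and converges in the Grassmannian to a space $\cL$. Then
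\begin{gather}
\dim\cL\ge q(\mu+1)-d>(q-1)(\mu+1),\label{dimL}\\
\deg(xT-y)\le\mu-N-1\quad\text{for }(x,y)\in\cL.\label{degL}
\end{gather}
The second property is the limit of the same bound for $xT^{(t)}-y=x(T^{(t)}-Z_t)$ on $\cL_t$.

Let $\cV$ be the span of $\cL$ over $\R(s)$. Any $q+1$ rows of $\cL_t$ are dependent over $\R(s)$, and the vanishing of minors passes to the limit. So $\dim\cV\le q$. A subspace of dimension at most $q-1$ projects injectively to some $q-1$ coordinates, which \eqref{dimL} rules out. Hence $\dim\cV=q$. Put
\[
\cV_0=\{y:(0,y)\in\cV\},\qquad\kappa=\dim\cV_0\le\min(p,q).
\]

\emph{Step 2: the case $\kappa=0$.}
The projection $(x,y)\mapsto x$ is injective on $\cL$. So, in any norms on the coefficients, $\|y\|\le c\|x\|$ on $\cL_t$ for large $t$, with $c$ fixed. The polynomial matrices $\chi_tZ_t$ are therefore bounded. Along a subsequence they converge to a polynomial matrix $s^dZ$, where $Z$ is strictly proper.

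The rows of $s^\mu[I\ Z]$ lie in $\cL$. Thus $\cV=\{(x,xZ)\}$, and by \eqref{degL} the first $N$ Markov parameters of $Z$ are the $T_k$. Let $(\cA,\cB,\cC)$ be a minimal realization of $Z$, of order $d'$. Then $\cA^d=0$. The row $xZ$ is polynomial exactly when $\sum_lx_l\cC\cA^l=0$. By observability and $\mu\ge d$, these are $d'$ independent conditions on rows of degree at most $\mu$. So \eqref{dimL} gives $d'\le d$.

We may take $\cA$ to be one of finitely many nilpotent Jordan matrices. The pair $(\cB,\cC)$ has $d'(p+q)$ entries. The group of invertible matrices commuting with $\cA$ has dimension at least $d'$, acts freely on minimal pairs, and fixes $T$. By (F2), these $T$ lie in a semialgebraic set of dimension at most $d\varrho<pqN$.

\emph{Step 3: the case $\kappa\ge1$.}
Let $\varphi_1,\dots,\varphi_\kappa$ be the degrees of a minimal basis of $\cV_0$. Let $\Gamma=[\Gamma_1\cdots\Gamma_{p-\kappa}]$ be a minimal basis of its annihilator, with degrees $\gamma_j$. By (F1), $\gamma:=\sum\gamma_j=\sum\varphi_l$. On $\cV$ define
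\[
\pi(x,y)=\big(x,\ (xT-y)\Gamma\diag(s^{N+1-\gamma_j})\big).
\]
This map is $\R(s)$-linear with kernel $\{0\}\times\cV_0$. By \eqref{degL}, $\pi(\cL)$ consists of rows of Laurent polynomials of degree at most $\mu$.

The $\R[s]$-module generated by $\pi(\cL)$ has a reduced basis $\pi(x_i,y_i)$, $i=1,\dots,q-\kappa$, where $(x_i,y_i)\in\cV$ are polynomial. Let $\theta_i$ be the degrees of the basis rows, and $\theta=\sum\theta_i$. The generators have degree at most $\mu$, so $\theta_i\le\mu$. The $x_i$ are independent over $\R(s)$, because $\pi$ and $(x,y)\mapsto x$ have the same kernel on $\cV$. In particular, $0\le\deg x_i\le\theta_i$.

We count the image and the kernel of $\pi$ on $\cL$. By \eqref{degL}, a pair $(0,y)\in\cL$ has $\deg y\le\mu-N-1$. So (F1) yields
\[
\dim\cL\le\sum_{i=1}^{q-\kappa}(\mu+1-\theta_i)+\sum_{l=1}^\kappa\max(\mu-N-\varphi_l,0).
\]
Each of these $q$ terms is at most $\mu+1$, so none vanishes, by \eqref{dimL}. Using \eqref{dimL} again gives
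\begin{equation}\label{budget}
\theta+\gamma\le d-\kappa(N+1).
\end{equation}

Next, $y_i\Gamma_j$ is a polynomial, and $(x_iT-y_i)\Gamma_j$ has degree at most $\theta_i+\gamma_j-N-1$. Hence
\begin{equation}\label{cond}
\Res_{\{0\}}s^lx_iT\Gamma_j=0,\quad 0\le l<N-\theta_i-\gamma_j.
\end{equation}
These linear conditions on $T$ are independent. Indeed, the matrices $s^l\Gamma_jx_i$ have degree less than $N$ and are linearly independent over $\R$, and the residue of the trace pairs such polynomial matrices perfectly with the $T$'s. The number of conditions is at least
\[
c_0=(p-\kappa)(q-\kappa)N-(p-\kappa)\theta-(q-\kappa)\gamma.
\]

Fix $\kappa$, $(\theta_i)$ and $(\gamma_j)$. By \eqref{budget} there are finitely many choices. Consider all triples $(T,(x_i),(\Gamma_j))$ that satisfy \eqref{cond}, where $\deg x_i\le\theta_i$, $\deg\Gamma_j\le\gamma_j$, and each of the two families is independent over $\R(s)$. They form a semialgebraic set of dimension at most
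\[
pqN-c_0+q(\theta+q-\kappa)+p(\gamma+p-\kappa).
\]

For fixed $T$, we may replace $x_i$ by $\sum_{i'}u_{ii'}x_{i'}$, where $u$ is a polynomial matrix near the identity with $\deg u_{ii'}\le\theta_i-\theta_{i'}$. This preserves all the requirements, and distinct $u$ give distinct families. The number of free coefficients of $u$ is
\[
\sum_{i,i'}\max(\theta_i-\theta_{i'}+1,0)\ge(q-\kappa)^2.
\]
In the same way, $(\Gamma_j)$ can be varied in at least $(p-\kappa)^2$ parameters. By (F2) and \eqref{budget}, the set of possible $T$ has dimension at most
\begin{align*}
&pqN-c_0+q\theta+p\gamma+\kappa(p+q-2\kappa)\\
&\quad=(p+q-\kappa)(\kappa N+\theta+\gamma)+\kappa(p+q-2\kappa)\\
&\quad\le(p+q-\kappa)d-\kappa^2<pqN.
\end{align*}

\emph{Step 4: from small poles to stable poles.}
Choose $T^0\notin\mathcal N$. By the definition of $\mathcal N$, there are $\delta>0$ and an open ball $\mathcal O$ around $T^0$ such that no triple of order at most $d$ and spectral radius less than $\delta$ has its first $N$ Markov parameters in $\mathcal O$.

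Let $\Phi=\cC(sI-\cA)^{-1}\cB$ have order at most $d$, with $\sigma(\cA)\subset\mathbb C^-\setminus\Lambda$. The triple
\[
\big(\delta(I+\cA)(I-\cA)^{-1},\ (I-\cA)^{N-1}\cB^\sharp,\ \cC^\sharp\big)
\]
has spectral radius less than $\delta$. Its first $N$ Markov parameters,
\[
\delta^{k-1}\cC^\sharp(I+\cA)^{k-1}(I-\cA)^{N-k}\cB^\sharp,\quad k=1,\dots,N,
\]
therefore lie outside $\mathcal O$. The polynomials $(1+s)^{k-1}(1-s)^{N-k}$ form a basis of those of degree less than $N$, and $N\le\alpha_j+\beta_i$ for all $i,j$. By \eqref{markov}, these parameters are thus the image of $\tau(\Phi)$ under a fixed surjective linear map. Let $\mathcal U$ be the preimage of $\mathcal O$ under this map. It is open and nonempty, and $\tau(\Phi)\notin\mathcal U$.

Finally, a model of dimension $\nu$ is strictly proper and has McMillan degree at most $2\nu$. This gives \eqref{lower}. \qed

\section{Proof of Theorem~\ref{thm:all}}\label{app:all}

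1) We add the two one-sided first-order families of \cite{Astolfi,Ionescu}. Let $\cP_1,\cP_2$ be disjoint symmetric sets of $a$ and $b$ points outside $\Lambda$. Choose $G_*$ and $H_*$ with $\sigma(S-G_*L)=\cP_1$ and $\sigma(Q-RH_*)=\cP_2$. For $\cC_1\in\R^{q\times a}$ and $\cB_2\in\R^{b\times p}$, put
\[
\Phi=\cC_1(sI-S+G_*L)^{-1}G_*+H_*(sI-Q+RH_*)^{-1}\cB_2.
\]
We claim that the linear map $(\cC_1,\cB_2)\mapsto\tau(\Phi)$ is bijective. Both spaces have dimension $aq+bp$, so injectivity suffices.

Let $E_S=I+L(sI-S)^{-1}G_*$ and $E_Q=I+H_*(sI-Q)^{-1}R$. The matrix
\[
E_Q\Phi E_S=E_Q\cC_1(sI-S)^{-1}G_*+H_*(sI-Q)^{-1}\cB_2E_S
\]
is strictly proper, with poles only in $\Lambda$. It also equals $(E_Q\Delta_Q)\Phi^\sharp(\Delta_SE_S)$, where the outer factors are polynomial by \eqref{modules}. If $\tau(\Phi)=0$, Lemma~\ref{lem:markov} shows that it has no poles, so $\Phi=0$. As $\cP_1\cap\cP_2=\emptyset$, both terms of $\Phi$ vanish. The pair $(S-G_*L,G_*)$ is controllable, since an uncontrollable eigenvalue would lie in $\cP_1\cap\sigma(S)$. Thus $\cC_1=0$, and dually $\cB_2=0$. This proves the claim. In particular, every $\tau$ is the moment vector of some rational matrix $\Phi_0$.

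If $a$ or $b$ is odd, append to that side one real interpolation point with a nonzero direction. Choose the new points outside $\Lambda$, $\cP$ and the poles of $\Phi_0$. It suffices to match $\Phi_0$ on the enlarged data, so we may assume that $a$ and $b$ are even and that $2\nu-2p\ge a+b$. Split $\cP$ as in Proposition~\ref{pro:couple}, choose $\cP_1,\cP_2\subseteq\cP_\II$, and set
\[
\cA_\II=(S-G_*L)\oplus(Q-RH_*)\oplus\cA_3,
\]
where $\cA_3$ carries the remaining points of $\cP_\II$. By the claim, \eqref{regular} has a solution of the form $\cB=[G_*^\top\ \cB_2^\top\ 0]^\top$, $\cC=[\cC_1\ H_*\ 0]$. It is regular, because the derivative in $(\cC_1,\cB_2)$ is already onto. Proposition~\ref{pro:couple} applies.

Now let $p=1$ and $2\nu\ge N_+$. Take the uncoupled oscillators \eqref{blocks}, with $G=[1\cdots1]^\top$ and $\cB=V_0G$. The poles are distinct, so $(\cA,\cB)$ is controllable. So is $(\cA,\cB^\sharp)$, since $\cB^\sharp=\Delta_S(\cA)^{-1}\cB$. Hence the vectors $\cC^\sharp\cA^{k-1}\cB^\sharp$, $k\le2\nu$, can be assigned freely through the choice of $H_0$ and $H_1$. By \eqref{markov}, every $\tau$ is attained.

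2) Let $\tau_{ijk}=1$ if $i=j$ and $k=\alpha_i+\beta_i$, and let all other entries of $\tau$ be zero. Suppose that a triple $(\cA,\cB,\cC)$ of order $2\nu$ attains $\tau$, and put $Z=\cC^\sharp(sI-\cA)^{-1}\cB^\sharp$. Let $\mathcal I=\{i:\alpha_i+\beta_i\ge1\}$. By \eqref{markov},
\[
s^{\beta_i+\alpha_j}Z_{ij}=\delta_{ij}+O(1/s),\quad i,j\in\mathcal I.
\]
The principal minor of $Z$ on $\mathcal I$ is therefore $s^{-a-b}(1+O(1/s))$. By the Schur complement formula, its product with $\det(sI-\cA)$ is a polynomial. This polynomial is nonzero and has degree $2\nu-a-b$. Hence $2\nu\ge a+b$. \qed

\end{document}
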